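# User-Level Local Privacy for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Tan's model of locally private Bayesian optimization gives every reward its own privacy budget. We ask what happens when each user has her own reward function, stays for $m$ rounds, and has one budget $\epsilon$ for her whole stay. Reducing to the single-reward case multiplies the regret by $\sqrt m$. We show that the true worst-case factor is $m^{1/4}$. Every kernel admits regret $\tilde O(\sqrt{T(\sqrt m\,\gamma_T+m)}/\epsilon)$, with one bit sent per user, and some kernels force it. For Matérn and squared exponential kernels we find the minimax regret up to logarithms, and there the factor $m^{1/4}$ disappears. These results come from an experimental design problem over signed measures with a spectral cap. Given enough users, its value determines the minimax simple regret of every kernel up to logarithms.

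## 1 Introduction

In Bayesian optimization (BO), a learner tries to maximize an unknown function from noisy evaluations at points of its choice. When the evaluations are people's reactions to a product or a treatment, they are sensitive. Zhou and Tan [1] therefore studied BO under local differential privacy (LDP): a curator on the user's side adds Laplace noise to each reward before the learner sees it. They found that this costs a factor of about $1/\epsilon$ in regret.

Their guarantee covers one reward at a time. But the customers and patients who motivate it return, and what they want to hide is a personal taste or condition that shows in all of their rewards. Suppose that $n$ users each stay for $m$ rounds, so $T=nm$, and that everything a user sends must jointly be $\epsilon$-LDP. *Is the price of privacy still $1/\epsilon$?*

One can hold the action fixed during each stay and privatize the average reward. Combined with the algorithm of [2], this gives regret $\tilde O(\sqrt{mT\gamma_T}/\epsilon)$, where $\gamma_T$ is the maximum information gain. We improve on this by asking each user about *contrasts* between actions, chosen so that most of her personal taste cancels.

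**Contributions.** (i) We introduce the capped design value $\Gamma$ and prove a lower bound in terms of it, for every kernel and every private protocol. (ii) We give a one-bit curator and an algorithm that match this bound for simple regret. (iii) We show that the worst-case cumulative regret over kernels with a given information gain is $\tilde\Theta(\sqrt{T(\sqrt m\gamma_T+m)}/\epsilon)$. Protecting rewards separately costs only $\tilde O(\sqrt{T\gamma_T}/\epsilon+\sqrt{mT})$, so the factor $m^{1/4}$ is caused by user-level privacy. (iv) For the Matérn kernel, we show that protecting a whole stay costs no more than protecting one reward, up to logarithms, as long as $m\le(T\epsilon^2)^{d/(2\nu+d)}$.

### 1.1 Related Work

Without privacy, regularized experimental design with robust means gives regret $\tilde O(\sqrt{T\gamma_T})$ [2]. Ma and Scarlett [3] recently matched this for every kernel. We follow their plan of building hard functions from an optimal design and treating small design values by a two-point argument. Our hard instance also needs a distribution of users, which we obtain from a second duality step.

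Dubey [4] studies private kernel bandits with a budget for each round. Li, Zhou and Ji [5] allow heterogeneous users and local privacy, in a model where many users evaluate each action. Huang et al. [6] prove user-level LDP lower bounds for linear contextual bandits in which all clients share one parameter.

Estimation under user-level LDP is studied in [7, 8, 9] for users with identically distributed samples. Xue, Lin and Yu [10] estimate the mean of private Sobolev curves observed at random points. Their rates have a sparse term and a dense term, as in our Theorem 4. We know of no earlier rates for learner-chosen actions and general kernels, or any earlier appearance of the exponent $1/4$ in this problem.

## 2 Problem Statement and Preliminaries

Let $k$ be a non-constant kernel on $\mathcal D$ with $k(x,x)\le1$, RKHS $\mathcal H$ and features $\phi(x)=k(x,\cdot)$. Except in Theorem 4, $\mathcal D$ is finite. Put
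$$\omega=\max_{x,x'}\|\phi(x)-\phi(x')\|\in(0,2],\qquad \gamma_T=\max_{x_1,\dots,x_T}\tfrac12\ln\det\big(I+[k(x_s,x_t)]_{s,t}\big).$$

**Regularity and Noise Assumptions.** Users $u=1,\dots,n$ are drawn i.i.d. from an unknown population and arrive in order. Each stays for $m$ consecutive rounds. A user has a reward distribution for every action, and the means of these distributions form a function $f_u$ with $\|f_u\|\le1$. Playing $x_t$ produces a fresh independent draw $y_t$ from her distribution at $x_t$, with $|y_t-f_u(x_t)|\le1$. Thus we normalize $B=R=1$ in [1] and, unlike [1], do not let the noise law depend on the history.

The objective is $f=\mathbb Ef_u$, with maximizer $x^*$. The cumulative regret is $R_T=\sum_t(f(x^*)-f(x_t))$. The simple regret of a final recommendation $\hat x$ is $r_T=f(x^*)-f(\hat x)$.

The learner chooses actions using its own public randomness and the responses received so far. A user may respond after any round, using all her rewards so far.

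**Definition 1 (user-level $\epsilon$-LDP).** Fix the public randomness and the responses of earlier users. Let $Q(z\mid y)$ be the density of the current user's response sequence $z$ when her reward sequence is $y$. We require $Q(z\mid y)\le e^\epsilon Q(z\mid y')$ for all $z$ and all $y,y'\in\mathbb R^m$.

Let $R_T^*$ and $r_T^*$ be the minimax expected regrets over such protocols and all populations. Recommending a random played action shows that $R_T^*\ge Tr_T^*$. Throughout, $0<\epsilon\le1$ and $n\epsilon^2\ge1$. We set
$$\rho=1/(T\epsilon^2)\in[1/T,\,1/m].$$
The notation $\tilde O$ hides powers of $\ln T$ and $\ln|\mathcal D|$. The constants $c,C>0$ are absolute, except in Theorem 4, where they depend on the kernel and the dimension.

**Capped Designs.** A signed measure $\mu$ on $\mathcal D$ acts by $\mu(g)=\sum_x\mu(x)g(x)$, and we also write $\mu$ for $\sum_x\mu(x)\phi(x)\in\mathcal H$. A *design* on $A\subseteq\mathcal D$ is a random signed measure $\mu$ on $A$ that takes finitely many values and has $\|\mu\|_1\le1$. Its operator is $M=\mathbb E[\mu\otimes\mu]$. These operators form a compact convex set containing $0$. The design is *capped* if $M\preceq I/m$. Define
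$$\Gamma(A)=\min_{\text{capped designs on }A}\ \max_{x\in A}\ \langle\phi(x),(M+\rho I)^{-1}\phi(x)\rangle,$$
and put $\Gamma=\Gamma(\mathcal D)$ and $\bar\Gamma=\max_A\Gamma(A)$. Equivalently, $\Gamma(A)$ is the least $G$ for which some capped design on $A$ satisfies
$$g(x)^2\le G\big(\mathbb E\,\mu(g)^2+\rho\|g\|^2\big)\qquad\text{for all }g\in\mathcal H,\ x\in A.\tag{1}$$
In $m$ rounds, a user can measure $\mu(f_u)$ to within about $1/\sqrt m$. The cap says that $\mu(f_u)$ itself has root mean square at most $1/\sqrt m$, whoever the user is.

## 3 Lower Bounds

**Theorem 1.** For every kernel,
$$r_T^*\ge\frac{\omega}{24\sqrt{n\epsilon^2}}\qquad\text{and}\qquad r_T^*\ge\frac{c\,\omega}{\sqrt{\ln(2T)}}\min\Big\{\sqrt{\frac{\Gamma}{T\epsilon^2}},\ \frac1{\sqrt m}\Big\}.$$
In particular, $R_T^*=\tilde\Omega(\omega\sqrt{T\Gamma}/\epsilon)$ whenever $n\epsilon^2\ge\Gamma$.

**Remark 1.** For $m=1$ the cap is vacuous, and $\Gamma$ is the usual regularized G-optimal design value. Theorem 1 then gives a lower bound for bounded noise in the model of [1] that holds for every kernel.

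*Proof Sketch of Theorem 1.* Duality gives a prior over objectives and a covariance operator for the users' tastes. Under this pair, no linear statistic of one stay says much about the objective. A Gaussian computation extends this to all bounded statistics. Privacy reduces each user's responses to such statistics, at the cost of a factor $\epsilon^2$. The full proof is in Appendix A.

## 4 Algorithms and Upper Bounds

### 4.1 A One-Bit Mechanism

The cap bounds $\mu(f_u)$ only in mean square, while the noise of a private mechanism scales with the range of its input. We therefore split $\mu(f_u)$ by magnitude. Large values are rare and quick to detect, so one user can search many copies of $\mu$ for them and add up what she finds. The construction combines multilevel telescoping [11], random-sign sketching [12] and the binary mechanism of [13].

Let $J=\lfloor\log_2m\rfloor$, $L=\lceil10\ln(2T)\rceil$, $a_j=\sqrt{8L/2^j}$ and $c_j=8La_j$.

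> **Curator 1.** Input: a capped design on $A$, with operator $M$.
>
> 1. The learner publicly draws $j$ uniformly from $\{0,\dots,J\}$ and sets $b=2^{J-j}$. It draws independent copies $\mu_1,\dots,\mu_b$ of the design and independent uniform signs $\xi_1,\dots,\xi_b$.
> 2. For each $i$, it plays a block of $2^j$ actions drawn i.i.d. from $|\mu_i|/\|\mu_i\|_1$. Leftover rounds, and blocks with $\mu_i=0$, use any action in $A$.
> 3. The user multiplies each reward in block $i$ by $\|\mu_i\|_1\operatorname{sign}\mu_i(x_t)$. For $l\le j$, let $Y_{i,l}$ be the mean of the first $2^l$ of these numbers. Put $\tilde Y_{i,-1}=0$, $\tilde Y_{i,l}=Y_{i,l}\mathbf 1\{|Y_{i,l}|>2a_l\}$ for $0\le l<J$, and $\tilde Y_{i,J}=Y_{i,J}$.
> 4. She computes $W=\sum_i\xi_i(\tilde Y_{i,j}-\tilde Y_{i,j-1})$ and clips it to $[-c_j,c_j]$. She sends a random $Z\in\{\pm c_j\coth(\epsilon/2)\}$ whose mean is the clipped value.

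From this bit the learner forms, for each $x\in A$,
$$\hat\theta(x)=(J+1)\,Z\,V(x),\qquad V(x)=\frac1b\sum_i\xi_iw_i(x),\qquad w_i(x)=\langle\phi(x),(M+\rho I)^{-1}\mu_i\rangle.$$

**Lemma 1.** Curator 1 is user-level $\epsilon$-LDP. If the design attains $\Gamma(A)$, then for all $x\in A$,
$$|\mathbb E\hat\theta(x)-f(x)|\le2\sqrt{\rho\Gamma(A)},\qquad \mathbb E\hat\theta(x)^2\le v(A)^2:=\frac{C_0L^5\,\Gamma(A)}{m\epsilon^2},$$
where $C_0$ is an absolute constant.

The proof is in Appendix B.

### 4.2 Elimination Algorithm and Regret

As in [1, 2], we aggregate with a robust mean. Let $\kappa=\lceil8\ln(|\mathcal D|T^2)\rceil$.

> **Algorithm 1.** Set $A_0=\mathcal D$. For $p=0,1,\dots$, until the users run out:
>
> 1. Run Curator 1, with a design attaining $\Gamma(A_p)$, on $\kappa$ groups of $2^p$ new users.
> 2. For $x\in A_p$, let $\hat f(x)$ be the median of the $\kappa$ group means of $\hat\theta(x)$.
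> 3. Set $e_p=2\sqrt{\rho\Gamma(A_p)}+2^{1-p/2}v(A_p)$ and $A_{p+1}=\{x\in A_p:\hat f(x)\ge\max_{A_p}\hat f-2e_p\}$.

**Theorem 2.** Algorithm 1 is user-level $\epsilon$-LDP and has $\mathbb ER_T=\tilde O(\sqrt{T\bar\Gamma}/\epsilon)$. A single phase on $\mathcal D$, followed by recommending a maximizer of $\hat f$, has $\mathbb Er_T=\tilde O(\sqrt{\Gamma/(T\epsilon^2)})$.

The proof is in Appendix C.

**Remark 2.** By Theorems 1 and 2, every kernel with $n\epsilon^2\ge\Gamma$ has
$$r_T^*=\tilde\Theta\big(\sqrt{\Gamma/(T\epsilon^2)}\big),$$
up to the factor $\omega$. For cumulative regret, the lower bound involves $\Gamma$ and the upper bound involves $\bar\Gamma$. We do not claim that these agree for every kernel. The next two theorems give matching cumulative bounds in the worst case and for the standard kernels.

### 4.3 General Kernels

**Theorem 3.** (a) Every kernel has $\bar\Gamma\le12\sqrt m\,\gamma_T+4m$. Hence
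$$R_T^*=\tilde O\Big(\frac{m^{1/4}\sqrt{T\gamma_T}+\sqrt{mT}}{\epsilon}\Big).$$
(b) For all integers $m\ge1$ and $K\ge\max\{2,\sqrt m\}$, there is a kernel on $K$ points with $\gamma_T\le\frac K2\ln(1+T)$ such that, whenever $n\epsilon^2\ge K\sqrt m$,
$$R_T^*\ge\frac{c\,m^{1/4}\sqrt{KT}}{\epsilon\ln(2T)}.$$

By Theorem 1, the term $\sqrt{mT}/\epsilon$ is also necessary.

**Remark 3.** If each reward is protected separately by the Laplace curator of [1], the same populations admit regret $\tilde O(\sqrt{T\gamma_T}/\epsilon+\sqrt{mT})$; see Appendix D. For $K\ge m$, the kernel in (b) therefore separates the two privacy models by a factor $m^{1/4}$, up to logarithms, even at $\epsilon=1$.

*Proof Sketch of Theorem 3.* For (a), we subtract from a point evaluation a smoothed prediction of it. For (b), users differ along $r$ directions that are spread evenly over the actions. Roughly, a point evaluation then carries personal variance $1/r$. A contrast that cancels this has total mass $\sqrt r$, and so measurement variance $r/m$. The better of the two options is worst at $r=\sqrt m$, where the variance is $m^{-1/2}$ instead of $m^{-1}$. The full proof is in Appendix D.

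### 4.4 Matérn and Squared Exponential Kernels

**Theorem 4.** Let $\mathcal D=[0,1]^d$, and let $\tilde\Theta$ hide powers of $\ln T$. For the Matérn kernel with any $\nu>0$,
$$R_T^*=\tilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}\,\epsilon^{-\frac{2\nu}{2\nu+d}}+\frac{\sqrt{mT}}\epsilon\Big).$$
For the squared exponential kernel, $R_T^*=\tilde\Theta(\sqrt{mT}/\epsilon)$.

*Proof Sketch of Theorem 4.* For Matérn functions, a value can be predicted from a bounded number of nearby values. The required contrasts thus have bounded mass. The full proof is in Appendix E.

## 5 Conclusion

When users return, the cost of local privacy depends on the kernel through more than its information gain. It is governed by how cheaply a personal function can be cancelled by a signed measure. The resulting loss ranges from nothing, for Matérn kernels, to a factor $m^{1/4}$. A formula for the cumulative regret of each individual kernel remains open, as does the general regime $n\epsilon^2<\Gamma$.

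## A Proof of Theorem 1

### A.1 Preliminary lemmas

Consider a reference population $0$ and a family of populations indexed by $g\sim\pi$, where $\pi$ has finite support. Let $P_{g,\mathbf x}$ be the law of a random user's reward vector under a fixed action list $\mathbf x\in\mathcal D^m$. Let $\mathbb P_g$ be the joint law of the public randomness and all responses.

The first lemma adapts the variational bound of [13] to interaction within a stay. It needs no bounds on rewards or norms.

**Lemma 2.** Let $\Xi=\sup_{\mathbf x}\sup_{h:\mathbb R^m\to[0,1]}\mathbb E_\pi(P_{g,\mathbf x}h-P_{0,\mathbf x}h)^2$. Then $\mathbb E_\pi\mathrm{TV}(\mathbb P_0,\mathbb P_g)\le\sqrt{3n\epsilon^2\Xi/2}$.

*Proof.* Condition on the public randomness and on the earlier users' responses. The current user's actions are then a function $\mathbf x(z)$ of her responses $z$. Factoring the joint law of her rewards and responses round by round shows that $z$ has density
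$$p_g(z)=\int Q(z\mid y)\,P_{g,\mathbf x(z)}(dy).$$
Let $\underline Q(z)=\inf_yQ(z\mid y)$. By privacy, $Q(z\mid y)=\underline Q(z)(1+(e^\epsilon-1)h_z(y))$ with $0\le h_z\le1$. Since $p_g\ge\underline Q$,
$$\mathrm{KL}(p_0\|p_g)\le\int\frac{(p_0-p_g)^2}{p_g}\le(e^\epsilon-1)^2\int\underline Q(z)\big(P_{g,\mathbf x(z)}h_z-P_{0,\mathbf x(z)}h_z\big)^2dz.$$
We have $\int\underline Q\le1$ and $(e^\epsilon-1)^2\le3\epsilon^2$, so the $\pi$-average is at most $3\epsilon^2\Xi$. The chain rule over users gives $\mathbb E_\pi\mathrm{KL}(\mathbb P_0\|\mathbb P_g)\le3n\epsilon^2\Xi$. Pinsker's and Jensen's inequalities finish the proof. ∎

**Lemma 3.** Let $v\in\mathbb R^m$ be random, with $\|v\|\le1$ and $\mathbb Evv^\top\preceq\tau I$. For $h:\mathbb R^m\to[0,1]$, put $\beta(v)=N(v,I)h-N(0,I)h$. Then $\mathbb E\beta(v)^2\le\tau/2$.

*Proof.* Let $\Lambda_v$ be the density of $N(v,I)$ with respect to $N(0,I)$, minus one. In $L^2(N(0,I))$ we have $\langle\Lambda_v,\Lambda_{v'}\rangle=e^{\langle v,v'\rangle}-1$.

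By Cauchy–Schwarz, $\|\mathbb E[s(v)v]\|^2\le\tau\,\mathbb Es(v)^2$ for any scalar function $s$. Write $v_\alpha=\prod_iv_{\alpha_i}$. For an independent copy $v'$ and $j\ge1$,
$$\mathbb E\big[\beta(v)\beta(v')\langle v,v'\rangle^j\big]=\sum_{\alpha\in[m]^{j-1}}\big\|\mathbb E[\beta(v)v_\alpha v]\big\|^2\le\tau\,\mathbb E\big[\beta(v)^2\|v\|^{2j-2}\big]\le\tau\,\mathbb E\beta^2.$$
Summing the exponential series gives $\|\mathbb E[\beta(v)\Lambda_v]\|^2\le(e-1)\tau\,\mathbb E\beta^2$. Since $\beta(v)=\langle h-\frac12,\Lambda_v\rangle$,
$$\mathbb E\beta^2=\big\langle h-\tfrac12,\ \mathbb E[\beta(v)\Lambda_v]\big\rangle\le\tfrac12\sqrt{(e-1)\tau\,\mathbb E\beta^2}.$$
The claim follows because $(e-1)/4<1/2$. ∎

### A.2 Construction of a function class

**Lemma 4.** There are a finitely supported law $\pi$ on $\{g\in\mathcal H:\max g=\|g\|_\infty=1\}$ and an operator $H\succeq0$ of trace one such that, for all signed measures $\mu$,
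$$\mathbb E_\pi\|g\|^2\le\frac1{\rho\Gamma},\qquad\Gamma\,\mathbb E_\pi\mu(g)^2\le\|\mu\|_1^2+m\langle\mu,H\mu\rangle.\tag{2}$$

*Proof.* The space $\mathcal H$ is finite-dimensional, so $\mathcal S=\operatorname{conv}\{g\otimes g:\max g=\|g\|_\infty=1\}$ is compact. By (1),
$$\frac1\Gamma=\max_{M\text{ capped}}\ \min_{S\in\mathcal S}\ \operatorname{tr}\big(S(M+\rho I)\big).$$
The minimax theorem gives $S=\mathbb E_\pi[g\otimes g]$ with $\operatorname{tr}(S(M+\rho I))\le1/\Gamma$ for every capped $M$. Taking $M=0$ proves the first claim.

Now let $M$ be the operator of any design. Then $M/(1+m\|M\|)$ is the operator of a capped design, so $\Gamma\operatorname{tr}(SM)\le1+m\|M\|$. In other words,
$$\max_M\ \min_{H\succeq0,\ \operatorname{tr}H=1}\big[\Gamma\operatorname{tr}(SM)-m\operatorname{tr}(HM)\big]\le1.$$
A second use of the minimax theorem gives one $H$ that works for every $M$. Take $M=\mu\otimes\mu/\|\mu\|_1^2$. ∎

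### A.3 Analysis of the regret

**The first bound.** Choose $x,x'$ attaining $\omega$, and put $g=(\phi(x)-\phi(x'))/\omega$. Then $\|g\|=1$ and $g(x)-g(x')=\omega$. Let $\Delta=1/(3\sqrt{n\epsilon^2})$. In population $s\in\{-1,0,1\}$, rewards are noiseless and $f_u=\pm g$ with probabilities $(1\pm s\Delta)/2$, so $f=s\Delta g$.

Take $s$ uniform on $\{\pm1\}$, with reference $s=0$. Then $\Xi\le\Delta^2/4$, and Lemma 2 bounds the average total variation by $1/4$. The regrets of any fixed point under $s=1$ and $s=-1$ sum to at least $\Delta\omega$. So the regret is at least $\Delta\omega/2$ with probability at least $1/2-1/4$, which gives $r_T^*\ge\Delta\omega/8$.

**The second bound.** If $\Gamma<64m$, it follows from the first. Assume $\Gamma\ge64m$, take $\pi$ and $H$ from Lemma 4, and set
$$\sigma=\big(2+2\sqrt{2\ln(16T)}\big)^{-1},\qquad\Delta=\frac\sigma8\min\{\sqrt{\rho\Gamma},\,m^{-1/2}\}.$$
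First consider Gaussian populations. In population $g$, let $f_u=\Delta g+\sigma\zeta_u$ with $\zeta_u\sim N(0,H)$, and let the noise be $N(0,\sigma^2)$. The reference population has $g=0$.

Then $P_{g,\mathbf x}=N(\Delta g(\mathbf x),C_{\mathbf x})$. For $a\in\mathbb R^m$ and $\mu_a=\sum_ta_t\delta_{x_t}$,
$$a^\top C_{\mathbf x}a=\sigma^2\big(\|a\|_2^2+\langle\mu_a,H\mu_a\rangle\big).$$
Since $\|\mu_a\|_1^2\le m\|a\|_2^2$, inequality (2) gives $\Gamma\,\mathbb E_\pi\langle a,g(\mathbf x)\rangle^2\le m\,a^\top C_{\mathbf x}a/\sigma^2$. Hence $v_g=\Delta C_{\mathbf x}^{-1/2}g(\mathbf x)$ satisfies
$$\mathbb E_\pi v_gv_g^\top\preceq\frac{m\Delta^2}{\sigma^2\Gamma}I\preceq\frac{I}{64n\epsilon^2},\qquad\|v_g\|^2\le\frac{m\Delta^2}{\sigma^2}\le1.$$
Lemmas 2 and 3 now give $\mathbb E_\pi\mathrm{TV}(\mathbb P_0,\mathbb P_g)\le1/8$.

Applying (2) to $\mu=\delta_x$ gives $\pi(g(x)>1/2)\le4(1+m)/\Gamma\le1/8$ for each $x$. Under $\mathbb P_0$, the recommendation is independent of $g$. Therefore, when $g\sim\pi$ is the true population, $g(\hat x)\le1/2$ with probability at least $3/4$.

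It remains to enforce the assumptions of Section 2. Replace $\sigma\zeta_u$ by zero if its norm exceeds $1/2$, and do the same for each noise variable. By symmetry, the means are unchanged. A centered Gaussian vector whose covariance has trace one satisfies $\Pr(\|\zeta\|>1+t)\le e^{-t^2/2}$. So each of the $n+T\le2T$ variables changes with probability at most $1/(16T)$, and some variable changes with probability at most $1/8$.

The modified population is admissible if $\|\Delta g\|\le1/2$. By (2), this fails with probability at most $4\Delta^2/(\rho\Gamma)\le1/8$. Thus, with probability at least $1/2$, the population is admissible and the regret $\Delta(1-g(\hat x))$ is at least $\Delta/2$. It follows that $r_T^*\ge\Delta/4$. ∎

## B Proof of Lemma 1

**Privacy.** For any rewards, each sign of $Z$ has probability between $(1-\tanh(\epsilon/2))/2$ and $(1+\tanh(\epsilon/2))/2$. The ratio of these two numbers is $e^\epsilon$.

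**Second moment.** Write $G=\Gamma(A)$. Then
$$\mathbb Ew_i(x)^2=\langle\phi(x),(M+\rho I)^{-1}M(M+\rho I)^{-1}\phi(x)\rangle\le G,$$
so $\mathbb E[V(x)^2\mid j]\le G/b$. Given $j$, the value $Z^2=c_j^2\coth^2(\epsilon/2)$ is constant, and $c_j^2/b=512L^32^{-J}$. The bound follows from $J+1\le L$, $2^{-J}\le2/m$ and $\coth(\epsilon/2)\le3/\epsilon$.

**Bias without clipping.** Suppose first that $Z$ has conditional mean $W$. The signs are independent of everything else, so the cross terms in $WV(x)$ have mean zero. The joint law of $(\mu_i,Y_{i,l})$ does not depend on $i$ or on the level $j\ge l$. The sum over levels therefore telescopes:
$$\sum_{j=0}^J\mathbb E\big[w_1(x)(\tilde Y_{1,j}-\tilde Y_{1,j-1})\mid j\big]=\mathbb E[w_1(x)\mu_1(f_u)]=\langle\phi(x),(M+\rho I)^{-1}Mf\rangle.$$
This differs from $f(x)$ by $\rho|\langle\phi(x),(M+\rho I)^{-1}f\rangle|\le\sqrt{\rho G}$.

**Effect of clipping.** Fix $j$ and the user, and put $r_i=\mu_i(f_u)$. Given $\mu_i$, the weighted rewards in block $i$ are i.i.d. in $[-2,2]$ with mean $r_i$. By Hoeffding's inequality, outside an event of probability $4me^{-L}$ we have $|Y_{i,l}-r_i|\le a_l$ for all $i$ and all nonnegative $l\in\{j-1,j\}$. When these bounds hold:

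- Each term of $W$ has size at most $8a_j$. For $j\ge1$, this follows from $|\tilde Y_{i,l}-r_i|\le3a_l$ and $a_{j-1}=\sqrt2a_j$. For $j=0$, it follows from $|\tilde Y_{i,0}|\le2$.
- If $j<J$ and $|r_i|\le a_j$, then $\tilde Y_{i,j}=\tilde Y_{i,j-1}=0$.

The cap gives $\mathbb Er_i^2\le1/m$. Hence the number of indices with $|r_i|>a_j$ is binomial with mean at most $b/(ma_j^2)\le1$. It reaches $L$ with probability at most $1/L!\le e^{-L}$. When $j=J$, the sum $W$ has only one term. In all cases,
$$\Pr(|W|>c_j\mid j)\le5me^{-L}.$$
We always have $|W|\le4m$. By Cauchy–Schwarz, clipping changes $\mathbb E\hat\theta(x)$ by at most
$$(J+1)\cdot4m\sqrt{5me^{-L}G}\le9T^{5/2}(2T)^{-5}\sqrt G\le\sqrt{\rho G}.\qquad∎$$

## C Proof of Theorem 2

Each user responds once, so privacy follows from Lemma 1. Since $M+\rho I\preceq2I/m$, we have $\Gamma\ge\frac m2\max_xk(x,x)$. Every gap $f(x^*)-f(x)$ is therefore at most $\sqrt{8\Gamma/m}$.

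By Chebyshev's inequality, a group mean in phase $p$ is within $e_p$ of $f(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median is within $e_p$ with probability at least $1-e^{-\kappa/8}$. A union bound shows that, with probability at least $1-1/T$, this holds in all completed phases and at all active points.

On that event, $x^*$ is never eliminated, and all gaps in $A_{p+1}$ are at most $4e_p$. Phase $0$ and the failure event together cost at most $(m\kappa+1)\sqrt{8\Gamma/m}$. A completed phase $p$ has $\kappa2^p\le n$, and the next phase lasts at most $m\kappa2^{p+1}$ rounds. So the later phases cost at most
$$8T\sqrt{\rho\bar\Gamma}+\sum_{p:\ \kappa2^p\le n}16\,m\kappa\,2^{p/2}\max_Av(A)\le C\sqrt\kappa\,L^{5/2}\,\frac{\sqrt{T\bar\Gamma}}\epsilon.$$

For simple regret, use $\kappa$ groups of $\lfloor n/\kappa\rfloor$ users. With probability at least $1-1/T$, the recommendation has gap at most $4\sqrt{\rho\Gamma}+4v(\mathcal D)/\sqrt{\lfloor n/\kappa\rfloor}$. The bound $\sqrt{8\Gamma/m}$ on all gaps handles both the failure event and the case $n<\kappa$. ∎

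## D Proof of Theorem 3

**Part (a).** Fix $A$. Choose $x_1,\dots,x_T\in A$ greedily, each maximizing the posterior variance $\sigma_{t-1}^2(x)$, where
$$\sigma_t^2(x)=\Big\langle\phi(x),\Big(I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)\Big)^{-1}\phi(x)\Big\rangle.$$
Let $X$ be uniform on this list, and put $\Sigma=\mathbb E[\phi(X)\otimes\phi(X)]$. The variances decrease with $t$, and $\sum_t\ln(1+\sigma_{t-1}^2(x_t))\le2\gamma_T$ [14]. Using $z\le\ln(1+z)/\ln2$ on $[0,1]$, we get for $x\in A$
$$\langle\phi(x),(\Sigma+I/T)^{-1}\phi(x)\rangle=T\sigma_T^2(x)\le\sum_t\sigma_{t-1}^2(x_t)\le3\gamma_T.\tag{3}$$

Put $s=\sqrt m$ and
$$\mu=\frac{(I+s\Sigma)^{-1/2}\phi(X)}{2\sqrt s}.$$
We check that this is a design on $A$. Write $(1+sz)^{-1/2}=1-z\psi(z)$ for $z\ge0$. Then $0\le\psi(z)\le s/(1+sz)$, so $z\psi(z)^2\le s/4$. For an independent copy $X'$ of $X$,
$$\Sigma\psi(\Sigma)\phi(X)=\mathbb E_{X'}\big[\langle\phi(X'),\psi(\Sigma)\phi(X)\rangle\,\phi(X')\big].$$
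By Cauchy–Schwarz, this is a signed measure on $A$ of mass at most $\|\Sigma^{1/2}\psi(\Sigma)\phi(X)\|\le\sqrt s/2$. Hence $\|\mu\|_1\le(1+\sqrt s/2)/(2\sqrt s)\le1$.

The operator of this design is $M=\Sigma(I+s\Sigma)^{-1}/(4s)\preceq I/(4m)$, so it is capped. On an eigenspace of $\Sigma$ with eigenvalue $z$, the operator $(M+\rho I)^{-1}$ equals
$$\frac{4s(1+sz)}{z+4s\rho(1+sz)}\le\frac{4s}{z+1/T}+4s^2.$$
With (3), this gives $\Gamma(A)\le12\sqrt m\gamma_T+4m$. Now apply Theorem 2.

**Part (b).** Let $s=\lceil\sqrt m\rceil\le K$. By the restricted isometry property of random sign matrices [15], there is an $r\times K$ matrix $\Psi$ with unit columns and $r\le Cs\ln K$ such that
$$\tfrac12\|v\|_2\le\|\Psi v\|_2\le\tfrac32\|v\|_2\qquad\text{for all $s$-sparse }v.$$
On $\mathcal D=[K]$, take the kernel matrix $(I+\Psi^\top\Psi)/2$, which has features $(e_i,\Psi e_i)/\sqrt2$. Then $k(i,i)=1$, $\omega\ge1$ and $\gamma_T\le\frac K2\ln(1+T)$.

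Let $\mu\in\mathbb R^K$ be any capped design. Each row of $\Psi$, viewed as a function on $[K]$, has RKHS norm at most $\sqrt2$. Summing the cap over the rows gives $\mathbb E\|\Psi\mu\|_2^2\le2r/m$.

We now use the usual block argument from compressed sensing. Sort the coordinates of $\mu$ by decreasing magnitude and split them into blocks $B_0,B_1,\dots$ of size $s$. Then $\sum_{j\ge1}\|\mu_{B_j}\|_2\le\|\mu\|_1/\sqrt s\le1/\sqrt s$, so
$$\|\mu\|_2\le2\|\Psi\mu_{B_0}\|_2+\frac1{\sqrt s}\le2\|\Psi\mu\|_2+\frac4{\sqrt s}.$$
It follows that $\mathbb E\|\mu\|_2^2\le16r/m+32/s\le C\ln K/\sqrt m$. Some $i$ therefore has $\mathbb E\mu(i)^2\le C\ln K/(K\sqrt m)$.

The indicator function of $i$ has norm at most $\sqrt2$. Substituting it into (1), for a design attaining $\Gamma$, gives
$$1\le\Gamma\Big(\frac{C\ln K}{K\sqrt m}+2\rho\Big).$$
The assumption $n\epsilon^2\ge K\sqrt m$ says that $\rho K\sqrt m\le1/m$. Hence $\Gamma\ge cK\sqrt m/\ln K$, and the minimum in Theorem 1 is at least $c\sqrt{\rho K\sqrt m/\ln K}$. Since $K\le T$, the claim follows. ∎

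**Proof of Remark 3.** Play $m$ independent copies of $X$ from part (a), and let $\bar y_t$ be the rewards with Laplace noise of scale $4/\epsilon$ added. Use
$$\hat\theta(x)=\frac1m\sum_t\langle\phi(x),(\Sigma+I/T)^{-1}\phi(x_t)\rangle\,\bar y_t.$$
Given the user, its mean lies in $[-1,1]$ and, by (3), its variance is at most $C\gamma_T/(m\epsilon^2)$. Its bias is at most $\sqrt{3\gamma_T/T}$. Repeating Appendix C with $v^2=1+C\gamma_T/(m\epsilon^2)$ gives the stated bound. ∎

## E Proof of Theorem 4

Both feature maps are Hölder continuous. Restricting the learner to a grid of size $T^{O(1)}$ thus costs at most $1/T$ per round. Every function in the RKHS of the grid extends to $[0,1]^d$ with the same norm.

Lemma 2 and the first bound of Theorem 1 did not use finiteness of $\mathcal D$, so $R_T^*\ge c\sqrt{mT}/\epsilon$ for both kernels. For the squared exponential kernel, $\gamma_T=O(\ln^{d+1}T)$ [14], and Theorem 3(a) finishes the proof. It remains to treat the Matérn kernel, whose RKHS is norm-equivalent to the Sobolev space $H^{\nu+d/2}([0,1]^d)$.

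**Upper bound.** We use local polynomials, as in [19]. Let $\mathcal P$ be the space of polynomials of degree less than $\nu+d/2$, and let $q=\dim\mathcal P$. For a cube $E$, put $e_E(g)=\inf_{P\in\mathcal P}\sup_E|g-P|$.

For a cube of side $2^{-j}$, the Sobolev approximation bound of [16] is $e_E(g)\le C2^{-j\nu}|g|_{H^{\nu+d/2}(E)}$. Squared seminorms are superadditive over disjoint cubes. Summing over the dyadic cubes of level $j$ therefore gives
$$\sum_Ee_E(g)^2\le C2^{-2j\nu}\|g\|^2.\tag{4}$$

Fix a subset $A$ of the grid, and assign boundary points so that the dyadic cubes form nested partitions. For each cube $E$ that meets $A$, choose a basis of $\mathcal P|_{A\cap E}$. Then choose nodes in $A\cap E$ that maximize the absolute determinant of its evaluation matrix, as for a barycentric spanner [17]. There are at most $q$ nodes. By Cramer's rule, their Lagrange functions $\ell_z$ satisfy $|\ell_z|\le1$ on $A\cap E$.

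Let $I_jg$ be the resulting piecewise interpolant at level $j$, and put $I_{-1}=0$. On $A\cap E$ we have $|g-I_jg|\le(1+q)e_E(g)$.

For each node $z$ of level $j$, define the signed measure $\mu_{j,z}(g)=g(z)-I_{j-1}g(z)$. It is supported on $A$ and has mass at most $1+q$. On each level-$j$ cube, $I_{j-1}g$ is a polynomial, so
$$I_jg-I_{j-1}g=\sum_z\mu_{j,z}(g)\,\ell_z,$$
where the sum runs over the nodes of that cube.

Let $j_*\ge0$ be the least integer with $2^{j_*(2\nu+d)}\ge1/\rho$, and put $S(g)=\sum_{j\le j_*}\sum_z\mu_{j,z}(g)^2$. Each cube has at most $2^dq$ nodes among its children. Applying (4) to the parent cubes and summing a geometric series gives $S(g)\le C_1\|g\|^2$. Telescoping and Cauchy–Schwarz give, for $x\in A$,
$$g(x)^2\le2q(j_*+1)S(g)+C2^{-2j_*\nu}\|g\|^2.\tag{5}$$

There are $N\le C2^{j_*d}$ pairs $(j,z)$. Let $\mu$ equal each $\mu_{j,z}/(1+q)$ with probability $1/(N+C_1m)$, and let $\mu=0$ otherwise. Then
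$$\mathbb E\mu(g)^2=\frac{S(g)}{(1+q)^2(N+C_1m)}\le\frac{\|g\|^2}m,$$
so the design is capped. Since $2^{-2j_*\nu}\le\rho2^{j_*d}$, inequalities (1) and (5) give
$$\Gamma(A)\le C(j_*+1)\big(m+(T\epsilon^2)^{d/(2\nu+d)}\big).$$
Theorem 2 yields the upper bound.

**Lower bound.** Partition the domain into $N^d$ equal cubes, where $N=\lceil\rho^{-1/(2\nu+d)}\rceil+1$. Let $f_i$ be a rescaled copy of a fixed smooth nonnegative bump, supported inside cube $i$, with height $\Delta=c_0N^{-\nu}$. Sobolev scaling gives $\|f_i\|\le C\Delta N^\nu$, as in [18]. Choose $c_0\le1/8$ so that $\|f_i\|\le1/2$.

In population $i$, all users are identical, and rewards equal $\pm1/2$ with probabilities $1/2\pm f_i(x)$. The reference population has $f_0=0$. By Pinsker's inequality,
$$\mathrm{TV}(P_{i,\mathbf x},P_{0,\mathbf x})^2\le2\sum_tf_i(x_t)^2.$$
The supports are disjoint, so a uniform index $i$ gives $\Xi\le2m\Delta^2N^{-d}$ and hence $n\epsilon^2\Xi\le2c_0^2$. Lemma 2 bounds the average total variation by $\sqrt3c_0<1/4$.

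Under the reference population, the recommendation lies in cube $i$ with probability $N^{-d}\le1/2$, on average over $i$. Under population $i$ it therefore misses that cube with average probability at least $1/4$. Thus $r_T^*\ge\Delta/4$, and
$$R_T^*\ge c\,T\,(T\epsilon^2)^{-\nu/(2\nu+d)}.\qquad∎$$
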